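# How well randomised exploration can work (in linear bandits)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abeille, Janz and Pike-Burke showed that linear Thompson sampling has regret $O(\kappa d\sqrt n\log n)$ on smooth, strongly convex action sets in $\mathbb R^d$, where $\kappa=M/m$ is the condition number of the set. We show that the factor $\kappa$ is necessary, even with correctly specified Gaussian noise and a parameter in the unit ball. More generally, when the perturbations are inflated by $\nu\ge1$, the worst-case regret is of order $(\nu+\kappa/\nu)d\sqrt n$, up to one factor of $\log n$, at all horizons between $(d\kappa)^C$ and $e^{cd/\nu^2}$. The best inflation therefore gives $\widetilde\Theta(\sqrt{\kappa\wedge d}\;d\sqrt n)$.

## 1 Introduction

Thompson sampling perturbs the least-squares estimate and plays the action that is best for the perturbed parameter. Its classical frequentist analysis in linear bandits enlarges the perturbations by about $\sqrt d$, and pays the same factor in the regret. Abeille et al. (2025) showed that curvature of the action set can replace this inflation. If the squared support function is $M$-smooth and $m$-strongly convex, the unmodified algorithm has regret $O(\kappa d\sqrt n\log n)$, with $\kappa=M/m$.

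The reach of this result depends on whether the factor $\kappa$ is real. Optimistic algorithms do not pay it, and neither does Thompson sampling in the Bayesian setting. If it could be reduced to a logarithm, approximating an arbitrary action set by a slightly curved one would make Thompson sampling nearly optimal on every set.

We prove that it cannot be reduced: their bound is tight, up to its logarithm, jointly in $\kappa$, $d$ and $n$. We also determine how much inflation helps. Scaling the perturbations by $\sqrt\kappa$ improves the factor $\kappa$ to $\sqrt\kappa$, and no scaling beats $\sqrt{\kappa\wedge d}$ by more than a logarithmic factor.

The lower bound comes from a bias that the algorithm creates for itself. On a suitable set, Thompson sampling collects data in a way that shrinks the least-squares estimate towards zero. The resulting bias is of order $\sqrt d$ posterior standard deviations in one fixed direction, and it hides the best action for the whole interaction.

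## 2 Related work

The minimax regret in linear bandits is of order $d\sqrt n$ up to logarithms (Rusmevichientong and Tsitsiklis, 2010; Abbasi-Yadkori et al., 2011). Thompson sampling attains this rate in the Bayesian sense (Russo and Van Roy, 2014). With inflation, it has frequentist regret $\widetilde O(d^{3/2}\sqrt n)$ on any action set (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017).

Following Abeille et al. (2025), Güçlü et al. (2026) give an analysis without optimism on the sphere. Ben Yahmed et al. (2026) treat LinUCB with an arbitrary confidence width on smooth, strongly convex sets. Their bound has a trade-off in the width similar to ours in $\nu$, with $M/m$ multiplying both terms. We know of no earlier lower bound that grows with $M/m$.

The closest lower bounds are those of Hamidi and Bayati (2020); see also Zhang (2022). Hamidi and Bayati give two examples with linear regret for exponentially many rounds. One has three fixed actions and a parameter of norm $\Theta(\sqrt d)$. The other uses changing action sets and mismatched variances to accumulate a sampling bias over $d$ blocks. We take from them the idea of hiding a good action behind such a bias. Their sets are neither smooth nor strongly convex, and our bias has a different source.

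Gopalan (2026) obtains $O(d\sqrt n)$ regret on all compact action sets by refreshing the centre of the sampling distribution only occasionally. Our construction exploits the feedback that arises when it is refreshed in every round.

## 3 Problem setting, notation and basic definitions

An instance consists of a closed subset $\mathcal X$ of the Euclidean unit ball of $\mathbb R^d$, $d\ge2$, and a parameter with $\|\theta_\star\|\le1$. In round $t$ the learner plays $X_t\in\mathcal X$ and observes $Y_t=\langle X_t,\theta_\star\rangle+\varepsilon_t$, where the $\varepsilon_t$ are independent standard Gaussians. With $J(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle$, the regret is
$$R_n=\sum_{t=1}^n r_t,\qquad r_t=J(\theta_\star)-\langle X_t,\theta_\star\rangle .$$

**Least squares.** We write
$$V_t=I+\sum_{s\le t}X_sX_s^\top,\quad \hat\theta_t=V_t^{-1}\sum_{s\le t}X_sY_s,\quad S_t=\sum_{s\le t}X_s\varepsilon_s,\quad Q_t=\|\hat\theta_t-\theta_\star\|_{V_t}^2 .$$

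**Probabilistic and asymptotic notation.** The symbols $\mathbb P_t,\mathbb E_t,\mathrm{Var}_t$ denote conditioning on the perturbations and rewards of the first $t$ rounds. The relations $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide numerical constants.

## 4 A tight regret bound for randomised algorithms in linear bandits

### 4.1 Algorithms and action sets

For $\nu\ge1$, the algorithm $\mathrm{TS}(\nu)$ draws independent $\xi_t\sim\mathcal N(0,I)$ and plays
$$X_t\in\arg\max_{x\in\mathcal X}\langle x,\theta_t\rangle,\qquad \theta_t=\hat\theta_{t-1}+\nu V_{t-1}^{-1/2}\xi_t .$$
Thus $\mathrm{TS}(1)$ is exact posterior sampling for the prior $\mathcal N(0,I)$.

**Definition.** The set $\mathcal X$ has *condition number at most $\kappa$* if it contains a neighbourhood of the origin and, for some norm $\|\cdot\|_*$ and $0<m\le M\le\kappa m$,
$$\tfrac m2\|\theta-\theta'\|_*^2\le J^2(\theta)-J^2(\theta')-\langle\nabla J^2(\theta'),\theta-\theta'\rangle\le\tfrac M2\|\theta-\theta'\|_*^2\quad\text{for all }\theta,\theta'.$$

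This is the assumption of Abeille et al. (2025). Under it, $X_t=\nabla J(\theta_t)$ almost surely. Let $\mathcal R_n(\nu)$ be the supremum of $\mathbb ER_n$ for $\mathrm{TS}(\nu)$ over instances in $\mathbb R^d$ with condition number at most $\kappa$.

### 4.2 Main result and discussion

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $\nu\ge1$, $\kappa\ge C$ and*
$$(d\kappa)^C\le n\le\exp(cd/\nu^2).\tag{1}$$
*Then there is an instance, whose action set is a symmetric convex body with condition number at most $\kappa$, on which $\mathrm{TS}(\nu)$ has*
$$R_n\ge c\,\frac\kappa\nu\,d\sqrt n\qquad\text{with probability at least }1-n^{-c}.$$

Two simpler bounds, proved in Appendix E, complete the picture. The upper bound modifies one step in the argument of Abeille et al. (2025).

**Proposition 2.** *For $\kappa,\nu\ge1$ and $n\ge(d\kappa)^C$,*
$$(\nu d\sqrt n)\wedge n\;\lesssim\;\mathcal R_n(\nu)\;\lesssim\;(\nu+\kappa/\nu)\,d\sqrt n\log n .$$

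**Corollary 3.** *Let $\kappa\ge1$. Whenever (1) holds,*
$$(\nu+\kappa/\nu)\,d\sqrt n\;\lesssim\;\mathcal R_n(\nu)\;\lesssim\;(\nu+\kappa/\nu)\,d\sqrt n\log n .$$
*Moreover, for every $n\ge(d\kappa)^C$,*
$$\sqrt{\kappa\wedge(d/\log n)}\;d\sqrt n\;\lesssim\;\inf_{\nu\ge1}\mathcal R_n(\nu)\;\lesssim\;\sqrt{\kappa\wedge d}\;d\sqrt n\log n .$$

*Proof.* The first display combines the two results; when $\kappa<C$, the proposition suffices. For the second lower bound, either (1) holds and $\nu+\kappa/\nu\ge\sqrt\kappa$, or $\nu^2>cd/\log n$ and the proposition applies. For the second upper bound, take $\nu=\sqrt\kappa$ or the classical $\nu\asymp\sqrt{d\log n}$ (see Appendix E). ∎

**On the regret of Thompson sampling.** Taking $\nu=1$ and $\kappa=d^a$ gives regret $\Omega(d^{1+a}\sqrt n)$ at horizons polynomial in $d$, for any fixed $a>0$. Smoothness and strong convexity therefore give no polynomial dependence on the dimension unless their ratio is controlled.

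**On the scope of the theorem.** The action set is fixed throughout the interaction, but it depends on $d,\kappa,\nu$ and $n$. The upper limit in (1) comes from a union bound over rounds, and we make no claim about the term $\kappa/\nu$ beyond it. We treat only Gaussian perturbations.

**Our proof techniques.** We first run the algorithm on a set of revolution with a nearly sharp corner, and establish two facts.

1. As the samples approach the corner, the actions vary unusually strongly along the current estimate. The design matrix becomes large in that direction. Since $Q_t\lesssim d$, the part of the estimate orthogonal to the axis must become short.
2. The corner yields so little information that no estimate can be well aligned with the corresponding part of $\theta_\star$.

A short, poorly aligned estimate undervalues the true direction. We can therefore add better actions in that direction without changing the run.

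## 5 Proof of main result

We work in $\mathbb R\times\mathbb R^d$; replacing $d+1$ by $d$ affects only constants. Write
$$\theta_t=(\alpha_t,w_t),\quad \hat\theta_t=(\hat\alpha_t,\hat w_t),\quad X_t=(A_t,Z_t),\quad \theta_\star=(\tfrac12,w_\star),\quad \|w_\star\|\le\tfrac12 .$$

The construction uses universal constants $B\ge1$, $\zeta\le1/4$, $c_0\le1$ and $k\ge1$, chosen in that order. The notation $\lesssim$ never hides a dependence on $\zeta,c_0$ or $k$, while $O_k(\cdot)$ may.

We write $o(1)$ for a term that, once these constants are fixed, can be made uniformly as small as we wish by the choice of $c,C$ in Theorem 1. We write $\mathsf p$ for any bound of the form $O_k((d\kappa)^{O(1)})$. By (1), $\nu^2\log n=o(d)$, and $\mathsf p\,n^{-a}=o(1)$ for fixed $a>0$. *With high probability* means with probability $1-O(n^{-1/20})$.

### 5.1 Two action sets

Let $\mu\le1$ be a constant multiple of $1/\kappa$, specified after Lemma 4. Set
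$$\rho=\frac{c_0d}{\nu\mu\sqrt n},\qquad \gamma=\frac\zeta8,\qquad \varphi(u)=1\wedge\Big(\frac{(u-1)_+}{B}\Big)^k .$$
For $y\in\mathbb R^d$ and a unit vector $e$, define
$$g(y)=\frac{\nu^2}2\int_0^{\|y\|^2/\nu^2}\varphi(u)\,du,\qquad \ell(y)=\frac b2\Big(|\langle e,y\rangle|-\frac\gamma4\Big)_+^2,$$
where $b\in(0,1]$ is the average of $\varphi$ over $[0,1+\zeta/2]$. Since $\varphi$ is nondecreasing,
$$\ell(y)\le g(y)\quad\text{if}\quad \|y\|^2\ge(1+\zeta/2)\nu^2\quad\text{or}\quad|\langle e,y\rangle|\le\gamma/4 .\tag{2}$$
With $0/0=0$, put
$$f_0(y)=g(y)+\frac\mu2\|y\|^2,\qquad f_e=f_0+\frac{(\ell-g)_+^2}{2\ell}.$$
For $i\in\{0,e\}$, define $J_i\ge0$ by
$$J_i^2(\alpha,w)=\alpha^2+4\rho\alpha^2f_i\Big(\frac w{2\alpha}\Big),$$
extended continuously to $\alpha=0$.

**Lemma 4.** *Each $J_i$ is the support function of a symmetric convex body $\mathcal X_i$ in the unit ball, with condition number at most $C_k/\mu$ for a constant $C_k\ge1$. If $\ell(y)\le g(y)$ at $y=w/(2\alpha)$, then $\nabla J_e(\alpha,w)=\nabla J_0(\alpha,w)$.*

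The proof is in Appendix B. We take $\mu=C_k/\kappa$. The region $\|y\|\le\nu$, where $f_0$ has curvature only $\mu$, corresponds to the corner.

Until the last step, the algorithm runs on $\mathcal X_0$. With $y_t=w_t/(2\alpha_t)$, differentiation gives
$$A_t=\big(1+O_k(\rho\nu^2)\big)\frac{\alpha_t}{J_0(\theta_t)},\qquad Z_t=\frac{\rho\,\big(\mu+\varphi(\|y_t\|^2/\nu^2)\big)}{2J_0(\theta_t)}\,w_t .\tag{3}$$
Also $\alpha^2+\rho\mu\|w\|^2/2\le J_0^2\le\alpha^2+\rho\|w\|^2$. In particular, $\|Z_t\|^2\le2\rho/\mu$.

### 5.2 The growth of the design matrices

Let $U_t=I+\sum_{s\le t}Z_sZ_s^\top$, and let $W_t$ be the Schur complement defined by
$$v^\top W_tv=\min_{a\in\mathbb R}\|(a,v)\|_{V_t}^2 .$$
Then $W_t$ is nondecreasing, $I\preceq W_t\preceq U_t$, and $U_t-W_t$ has rank at most one. Given the past, $w_t\sim\mathcal N(\hat w_{t-1},\nu^2W_{t-1}^{-1})$. Define
$$u_t=\frac{\|w_t\|^2}{\nu^2},\quad \phi_t=\mu+\varphi(u_t),\quad \Lambda_t=\rho^2\nu^2\sum_{s\le t}\mathbb E_{s-1}\phi_s^2,\quad L_t=\sqrt{1+\Lambda_t},\quad T_t=\operatorname{tr}U_t^{-1}.$$
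The sequence $T_t$ decreases from $T_0=d$ in steps of at most $\|Z_t\|^2=o(1)$, and serves as our clock. Let $t_0=\lceil n^{1/4}\rceil$.

**Lemma 5.** *With high probability, the following hold for all $t\le n$.*

*(a) If $t\le t_0$, then $T_t=d-o(1)$ and $|\alpha_t|=o(\sqrt d)$. If $t>t_0$, then $\alpha_t=\frac12+o(1)$.*

*(b) For every unit vector $v$,*
$$v^\top W_tv\ge\frac{\rho^2}2\min_{a\in\mathbb R}\sum_{s\le t}\mathbb E_{s-1}\big(\phi_s\langle w_s,v\rangle-a\big)^2 .$$

*(c) $W_t\succeq L_tI/5$, $\ \operatorname{tr}U_t\lesssim dL_t$, $\ L_t\lesssim d$ and $Q_t\lesssim d$, with constants independent of $B$.*

The proof is in Appendix C. In (b), $a$ and $v$ are held fixed inside the expectations. The sum is a random quadratic form, which we may evaluate at a vector that depends on the whole run.

Part (c) gives
$$T_t\asymp d/L_t\gtrsim1,\qquad \|\hat w_t-w_\star\|^2\lesssim T_t,\qquad 0\le\operatorname{tr}W_t^{-1}-T_t\le\|W_t^{-1}\|\lesssim T_t/d .$$
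Hence, by Gaussian concentration (Lemma 9), for any fixed unit vector $v$,
$$u_t=(1+o(1))\Big(T_{t-1}+\frac{\|\hat w_{t-1}\|^2}{\nu^2}\Big),\qquad \langle w_t-\hat w_{t-1},v\rangle=o(1)\sqrt{T_{t-1}},\tag{4}$$
with $\mathbb P_{t-1}$-probability at least $1-n^{-3}$. When $T_{t-1}\le2$, we have $\|\hat w_{t-1}\|\lesssim1$. We fix the numerical constant $B$ so that (4) then implies $u_t\le B$.

### 5.3 Shrinkage of the estimate

When $T_t\asymp1$, a non-adaptive design would leave an estimation error of order one. Our main lemma shows that the estimate is much shorter than this. Its proof is in Appendix D.

**Lemma 6.** *For each $\zeta\le1/4$, the constants $c_0$ and $k$ can be chosen so that the following holds. If $\|w_\star\|\le\zeta/4$, then with high probability*
$$\|\hat w_t\|\lesssim\sqrt\zeta\qquad\text{for all }t\le n\text{ with }T_t\le1+\zeta .$$

### 5.4 Alignment of the estimate

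The last ingredient uses a Gaussian prior, as in the lower bound of Rusmevichientong and Tsitsiklis (2010).

**Lemma 7.** *Draw $w_\star\sim\mathcal N(0,\gamma^2I/d)$. With high probability over this draw and the run, $\|w_\star\|=\gamma+o(1)$ and*
$$|\langle\hat w_t,w_\star\rangle|\lesssim\gamma^2\|\hat w_t\|\qquad\text{for all }t\le n .$$

*Proof.* The set $\mathcal X_0$ does not depend on $w_\star$. So, given the first $t$ rounds, $w_\star\sim\mathcal N(\bar w_t,P_t)$ for some $\bar w_t$, where $P_t=(d\gamma^{-2}I+U_t-I)^{-1}$. Apply Lemma 9(i) to the prior and to each posterior. With high probability, for all $t\le n$,
$$\|w_\star\|=\gamma+o(1),\qquad \|w_\star\|=\big(\|\bar w_t\|^2+\operatorname{tr}P_t\big)^{1/2}+o(1),\qquad |\langle\hat w_t,w_\star-\bar w_t\rangle|\le o(1)\|\hat w_t\| .$$
By Lemma 5(c),
$$\operatorname{tr}P_t\ge\gamma^2-\gamma^4d^{-2}\operatorname{tr}U_t\ge\gamma^2-O(\gamma^4).$$
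Thus $\|\bar w_t\|\lesssim\gamma^2$, and the claim follows. ∎

### 5.5 Putting everything together

Draw $w_\star$ as in Lemma 7 and let $e=w_\star/\|w_\star\|$. With high probability, the conclusions of Lemmas 5–7 hold, and (4) holds in every round with $v=e$. By Fubini's theorem, the same is true for some fixed $w_\star$ of norm $\gamma+o(1)$. Fix this $w_\star$ and work on that event.

We check one of the conditions in (2) for each round.

- If $t\le t_0$, then $u_t\ge d/2$ and $|\alpha_t|=o(\sqrt d)$, so $\|y_t\|\ge2\nu$.
- If $t>t_0$ and $T_{t-1}>1+\zeta$, then $\|y_t\|^2\ge(1+\zeta-o(1))\nu^2$.
- If $t>t_0$ and $T_{t-1}\le1+\zeta$, then Lemmas 6 and 7 give $|\langle e,\hat w_{t-1}\rangle|\lesssim\gamma\sqrt\zeta$. We fix $\zeta$ so that this is at most $\gamma/8$. Then (4) gives $|\langle e,y_t\rangle|\le\gamma/4$.

Hence $\ell(y_t)\le g(y_t)$ for all $t\le n$. Now run the algorithm on $\mathcal X_e$ with the same noise and perturbations. By Lemma 4 and induction, the two runs coincide, so every action played lies in $\mathcal X_0$.

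Since $g(w_\star)=0$, every round on $\mathcal X_e$ costs
$$r_t\ge J_e(\theta_\star)-J_0(\theta_\star)\ge\frac{J_e^2(\theta_\star)-J_0^2(\theta_\star)}2=\frac{\rho\,\ell(w_\star)}4\ge\frac{\rho b\gamma^2}{32}.$$
Finally, $\rho n=c_0\kappa d\sqrt n/(C_k\nu)$. This proves Theorem 1. ∎

## 6 Conclusion

In the range (1), the regret bound of Abeille et al. (2025) is tight for Thompson sampling up to its logarithm. Inflation can replace the condition number by $\sqrt{\kappa\wedge d}$, and can do no better up to logarithms.

Our bounds concern the worst set with a given condition number, and particular sets may behave better. The $\ell_q$-balls with $q\ne2$ are a natural case to study. Although they are listed as examples by Abeille et al., their condition number is infinite: for the conjugate index $p$, one has $\|e_1+se_2\|_p^2-1\sim\frac2p|s|^p$ as $s\to0$. The present results do not determine their regret.

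## Appendix A. Some standard results

**Lemma 8** (Abbasi-Yadkori et al., 2011, Theorem 1). *Fix $s\ge0$ and a positive definite $H$ determined by the first $s$ rounds. Let $H_t=H+V_t-V_s$. With probability at least $1-\delta$, for all $t\ge s$,*
$$\|S_t-S_s\|_{H_t^{-1}}^2\le\log(\det H_t/\det H)+2\log(1/\delta).$$

**Lemma 9** (Boucheron et al., 2013, for (i) and (ii); Carbery and Wright, 2001, for (iii)). *Let $G\sim\mathcal N(z,\Gamma)$.*

*(i) For a unit vector $v$, with probability at least $1-n^{-3}$, both $|\langle G-z,v\rangle|$ and $\big|\|G\|-(\|z\|^2+\operatorname{tr}\Gamma)^{1/2}\big|$ are $O(\sqrt{\|\Gamma\|\log n})$.*

*(ii) For Lipschitz $F$, $\ \mathrm{Var}\,F(G)\le\mathbb E\|\nabla F(G)\|_\Gamma^2$.*

*(iii) For a polynomial $F$ of degree at most two with $\mathbb EF(G)^2>0$, and any $x>0$, $\ \mathbb P\{|F(G)|\le x(\mathbb EF(G)^2)^{1/2}\}\lesssim\sqrt x$.*

We need two consequences of Lemma 8, in the notation of Section 5.

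**Lemma 10.** *With high probability, for all $0\le s\le t\le n$ and $a\in(0,n]$,*
$$Q_t\le a\|\hat w_t-w_\star\|^2+2d\log\Big(1+\frac{\operatorname{tr}U_t}{ad}\Big)+O(\log n),\tag{5}$$
$$\|\hat\theta_t-\hat\theta_s\|_{V_s}^2\le Q_s-Q_t+2\sqrt{Q_tE_{s,t}},\tag{6}$$
*where $E_{s,t}=\operatorname{tr}\big(U_s^{-1}(U_t-U_s)\big)+O(\log n)$. In particular, $Q_t\le2Q_s+4E_{s,t}$.*

*Proof.* Let $\Delta_t=\hat\theta_t-\theta_\star$, so that $V_t\Delta_t=S_t-\theta_\star$. With $D=\operatorname{diag}(0,\lfloor a\rfloor I)$,
$$2Q_t=2\langle\Delta_t,S_t-\theta_\star\rangle\le\|\Delta_t\|_{V_t+D}^2+\|S_t-\theta_\star\|^2_{(V_t+D)^{-1}} .$$
Thus $Q_t\le a\|\hat w_t-w_\star\|^2+2\|S_t\|^2_{(V_t+D)^{-1}}+2$. By Fischer's inequality and the AM–GM inequality,
$$\frac{\det(V_t+D)}{\det(I+D)}\le(1+n)\Big(1+\frac{\operatorname{tr}U_t}{ad}\Big)^d .$$
Lemma 8 with $H=I+D$, and a union bound over $\lfloor a\rfloor$, give (5).

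Next, since $V_s\preceq V_t$,
$$\|\Delta_t-\Delta_s\|_{V_s}^2\le Q_t-2\langle\Delta_t,V_s\Delta_s\rangle+Q_s=Q_s-Q_t+2\langle\Delta_t,S_t-S_s\rangle .$$
Apply Cauchy–Schwarz, Lemma 8 with $H=V_s$, and a union bound over $s$. To conclude, use $1\le\det V_t/\det U_t\le1+n$ and $\log(\det U_t/\det U_s)\le\operatorname{tr}(U_s^{-1}(U_t-U_s))$. ∎

## Appendix B. Geometry of the action sets (Lemma 4)

With $u=\|y\|^2/\nu^2$, the Hessian of $g$ has eigenvalues $\varphi(u)$ and $\varphi(u)+2u\varphi'(u)$, which lie in $[0,1+4k]$. Those of $\nabla^2\ell$ lie in $[0,1]$. Both functions are nonnegative with Lipschitz gradients, so
$$\|\nabla g\|^2\le2(1+4k)g,\qquad\|\nabla\ell\|^2\le2\ell .$$

On the open set $\{\ell>g\}$, put $q=g/\ell\in[0,1)$. There, $g+(\ell-g)^2/(2\ell)$ has gradient $q\nabla g+\frac{1-q^2}2\nabla\ell$ and Hessian
$$q\nabla^2g+\frac{1-q^2}2\nabla^2\ell+\frac1\ell(\nabla g-q\nabla\ell)(\nabla g-q\nabla\ell)^\top .$$
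This matrix is positive semidefinite, with norm $O_k(1)$. At the boundary of the set, the gradient tends to $\nabla g$: either $q\to1$, or $g=\ell=0$ and both gradients vanish.

Hence each $f_i$ has a Lipschitz gradient, with $\mu I\preceq\nabla^2f_i\preceq O_k(1)I$ almost everywhere. Moreover, $f_e$ and $f_0$ have the same values and gradients on $\{\ell\le g\}$. This proves the last assertion of the lemma.

Write $f_i(y)=\frac{1+\mu}2\|y\|^2+\psi(y)$. By (2), $\psi$ is constant outside the ball of radius $\nu\sqrt{B+1}$. Therefore $|\psi|=O_k(\nu^2)$, $\|\nabla\psi\|=O_k(\nu)$, and $J_i^2$ is quadratic near each point with $\alpha=0$, $w\ne0$. At $y=w/(2\alpha)$, the blocks of $\nabla^2J_i^2$ are
$$\begin{aligned}
\partial_{\alpha\alpha}&=2+4\rho\big(2\psi-2\langle\nabla\psi,y\rangle+y^\top\nabla^2\psi\,y\big)=2+O_k(\rho\nu^2),\\
\partial_{\alpha w}&=2\rho(\nabla\psi-\nabla^2\psi\,y)=O_k(\rho\nu),\\
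\partial_{ww}&=\rho\nabla^2f_i .
\end{aligned}$$
Take $\|(\alpha,w)\|_*^2=\alpha^2+\rho\|w\|^2$. Since $\nu\sqrt\rho=o(\mu)$, the function $J_i^2$ is $(\mu/2)$-strongly convex and $O_k(1)$-smooth in this norm.

It is also even and homogeneous of degree two, so $J_i$ is a norm. Finally, $J_i^2\le\alpha^2+O_k(\rho)\|w\|^2\le\|(\alpha,w)\|^2$, so $\mathcal X_i$ lies in the unit ball. ∎

## Appendix C. Growth of the design matrices (Lemma 5)

We work on the event of Lemma 10. By Lemma 9(i), we may also assume that $\|\xi_t\|\le2\sqrt d$ and $|\alpha_t-\hat\alpha_{t-1}|\lesssim\nu\sqrt{\log n}$ in every round. Taking $a=1/2$ in (5) shows that $Q_t$, $\|\hat\theta_t\|$, $\|\theta_t\|$ and $\|\theta_t-\theta_\star\|_{V_{t-1}}$ are at most $\mathsf p$. Note also that $\rho^2n\le\mathsf p$.

**Part (a).** We have $\sum_{t\le t_0}\|Z_t\|^2\le2t_0\rho/\mu=o(1)$. For $t\le t_0$, this gives $T_t=d-o(1)$ and, by Lemma 10, $Q_t\lesssim\log n$. Hence $|\alpha_t|\lesssim\nu\sqrt{\log n}=o(\sqrt d)$.

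In these rounds $\alpha_t$ has conditional variance at least $1/t_0$, so $\mathbb P\{|\alpha_t|\le n^{-1/5}\}\lesssim n^{-3/40}$. By Markov's inequality, with high probability at least half of them have $|\alpha_t|>n^{-1/5}$. By (3), each such round has $A_t^2\ge1/2$. Thus, for all $(a,v)$,
$$\|(a,v)\|_{V_{t_0}}^2\ge\|v\|^2+\frac{a^2}2\sum_{t\le t_0}A_t^2-\|v\|^2\sum_{t\le t_0}\|Z_t\|^2\ge\frac{a^2t_0}8 .$$
It follows that $|\alpha_t-\frac12|\le\mathsf p\,n^{-1/8}$ for $t>t_0$.

**Part (b).** Put $x_t=\phi_tw_t$. For $t>t_0$, (3) now gives
$$|A_t-1|+\|Z_t/\rho-x_t\|\le\mathsf p\,n^{-1/8}.$$
Form martingales by centring $\phi_t^2$ and the entries of $x_t$ and $x_tx_t^\top$, and stop them if $\|\hat\theta_t\|$ exceeds its bound above. Their increments have conditional variance at most $\mathsf p$. By Doob's inequality, with high probability they all stay below $n^{3/4}$ in absolute value. Consequently, uniformly in $t$,
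$$\sum_{s\le t}\|Z_s\|^2=\rho^2\nu^2\sum_{s\le t}\phi_s^2u_s+o(1),\qquad \rho^2\nu^2\sum_{s\le t}\phi_s^2=\Lambda_t+o(1).\tag{7}$$

For a unit vector $v$, the bound $A_s^2\ge1/2$ gives
$$v^\top W_tv\ge1+\frac{\rho^2}2\min_a\sum_{t_0<s\le t}\Big(\frac{\langle Z_s,v\rangle}{\rho A_s}-a\Big)^2 .$$
The minimiser is an average, so $|a|\le\mathsf p$. Now replace $Z_s/(\rho A_s)$ by $x_s$, include the terms with $s\le t\wedge t_0$, and replace each term by its conditional expectation. Each step changes the right-hand side by $o(1)$, uniformly over such $a$ and $v$. The leading $1$ absorbs these errors.

**Part (c).** We begin with a counterpart, for our set, of the change of geometry lemma of Abeille et al. (2025):
$$\mathrm{Var}_{t-1}\big(\phi_t\langle w_t,v\rangle\big)\ge\frac{\nu^2\,\mathbb E_{t-1}\phi_t^2}{8\,v^\top W_{t-1}v}\qquad\text{for unit }v.\tag{8}$$
To see this, condition further on the component of $w_t$ orthogonal to $v$. Then $z=\langle w_t,v\rangle$ is Gaussian with variance $\sigma^2=\nu^2/(v^\top W_{t-1}v)$, and $\phi_t=F(|z|)$ for a nonnegative, nondecreasing $F$. Checking equal and opposite signs shows that, for all real $z,z'$,
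$$\big|F(|z|)z-F(|z'|)z'\big|\ge\tfrac12\big(F(|z|)\vee F(|z'|)\big)|z-z'| .$$
Take $z'$ to be an independent copy of $z$. The conditional variance is then at least $\frac18\mathbb E[F(|z|)^2(z-z')^2]\ge\frac{\sigma^2}8\mathbb EF(|z|)^2$. Averaging proves (8).

Part (b), (8) and the monotonicity of $W_t$ give $(v^\top W_tv)^2\ge\Lambda_t/16$. Since also $W_t\succeq I$, we obtain $W_t\succeq L_tI/5$.

Let $q=1\vee\max_{t\le n}Q_t/d$. Then $\|w_t-w_\star\|_{W_{t-1}}\le\sqrt{qd}+2\nu\sqrt d$, so
$$\|w_t-w_\star\|^2\le45\nu^2qd/L_{t-1}.$$
Once $L_{t-1}\ge180qd$, this forces $u_t\le1$ and hence $\phi_t=\mu$. By (7), all such rounds together add at most $\rho^2\nu^2\mu^2n+o(1)=c_0^2d^2+o(1)$ to $\Lambda$. Therefore $L_n\lesssim qd$, and so $u_t\lesssim qd/L_{t-1}$ in every round.

Set $\tilde L_t^2=1+\rho^2\nu^2\sum_{s\le t}\phi_s^2$. By (7), $\tilde L_t\asymp L_{t-1}$, and
$$\operatorname{tr}U_t\lesssim d+qd\sum_{s\le t}\frac{\tilde L_s^2-\tilde L_{s-1}^2}{\tilde L_s}\lesssim qdL_t .$$
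Finally, take $a=L_t/10$ in (5). Its first term is at most $Q_t/2$, so $q\le1+4\log(1+O(q))$. This implies $q\lesssim1$, which proves (c). ∎

## Appendix D. Proof of the shrinkage lemma (Lemma 6)

We work on the events of Appendix C. We also assume that the norm bound of Lemma 9(i) holds for $w_t$ and $U_{t-1}^{-1}w_t$ in every round.

### D.1 The clock measures information

Suppose $T_{t-1}\le2$. Then $L_{t-1}\asymp d$ and $u_t\le B$. The conditional covariance of $U_{t-1}^{-1}w_t$ has operator norm $O(\nu^2/d^3)$. Its trace is at least $\nu^2\operatorname{tr}U_{t-1}^{-3}\gtrsim\nu^2/d^2$, by Jensen's inequality. Hence $\|U_{t-1}^{-1}w_t\|\asymp\|w_t\|/d$.

Since $Z_t$ is a multiple of $w_t$, the Sherman–Morrison formula gives
$$T_{t-1}-T_t=\frac{\|U_{t-1}^{-1}Z_t\|^2}{1+\|Z_t\|^2_{U_{t-1}^{-1}}}\asymp\frac{\|Z_t\|^2}{d^2}.\tag{9}$$
Summing and using (7), for $s\le t$ with $T_s\le2$ we obtain
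$$d^2(T_s-T_t)\lesssim\Lambda_t-\Lambda_s+o(1),\qquad E_{s,t}\lesssim d(T_s-T_t)+o(d).\tag{10}$$

### D.2 Finding a round with small error

**Claim 11.** *Given $\zeta$, one can choose $\nu_0$, $c_0$ and $k$, in that order, so that the following holds. Let $\tau\in[T_n,1+\zeta]$, and suppose that $\nu\le\nu_0$ or $\tau=1+\zeta$. Then there is a time $s\le\min\{t:T_t\le\tau\}$ with*
$$T_s\le\tau+\zeta\qquad\text{and}\qquad\|\hat w_s-w_\star\|\le\zeta .$$

*Proof.* Let $N$ be a large integer and $h=\zeta/N$. For $0\le j\le N$, let $t_j$ be the first time that $T_t\le\tau_j:=\tau+\zeta-jh$. Then $T_{t_j}=\tau_j-o(1)$.

Since $0\le Q_t\lesssim d$, some $j<N$ has $Q_{t_j}-Q_{t_{j+1}}\le O(d/N)$. Put $s=t_{j+1}$ and $\mathcal I=(t_j,s]$. By (10), $E_{r,r'}\lesssim d/N$ whenever $t_j\le r\le r'\le s$.

For $r\in[t_j,s]$, applying (6) to the pair $(t_j,r)$ gives $Q_r\le Q_{t_j}+O(d/\sqrt N)$. Applying it to $(r,s)$ then gives $\|\hat\theta_s-\hat\theta_r\|_{V_r}^2\lesssim d/\sqrt N$. As $\lambda_{\min}(W_r)\gtrsim d$, we can fix $N$ so that
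$$\|\hat w_s-\hat w_r\|\le\zeta/8\qquad\text{for all }r\in[t_j,s].$$

Suppose for a contradiction that $\|\hat w_s-w_\star\|>\zeta$, and let $v$ be the unit vector in the direction of $\hat w_s-w_\star$. Since $\|w_\star\|\le\zeta/4$, we have $\langle\hat w_r,v\rangle\ge5\zeta/8$ on $[t_j,s]$. Holding $v$ fixed, (4) shows that for $t\in\mathcal I$,
$$\zeta/2\le\langle w_t,v\rangle\lesssim1\quad\text{and}\quad u_t\le B,\tag{11}$$
with $\mathbb P_{t-1}$-probability at least $1-n^{-3}$. Also $\zeta^2v^\top W_sv\le Q_s\lesssim d$, so Lemma 5(b) gives
$$\rho^2\min_a\sum_{t\in\mathcal I}\mathbb E_{t-1}\big(\phi_t\langle w_t,v\rangle-a\big)^2\lesssim d/\zeta^2 .\tag{12}$$

Fix $\nu_0$ so that $\|\hat w_t\|^2/\nu_0^2\le h/16$ whenever $T_t\le2$. We contradict (12) by showing that $\phi_t$ varies too much. For small $\nu$ it varies within each round, and for large $\nu$ it varies across rounds.

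*Case 1: $\nu\le\nu_0$.* Fix $t\in\mathcal I$, and condition on the past and on $\langle w_t,v\rangle$. Then $w_t/\nu$ is Gaussian. Its covariance $\Gamma$ is $W_{t-1}^{-1}$ minus a rank-one matrix, so
$$\operatorname{tr}\Gamma\ge T_{t-1}-\|W_{t-1}^{-1}\|\gtrsim1 .$$
The conditional variance of $u_t$ is therefore at least $2\operatorname{tr}\Gamma^2\gtrsim1/d$. By Lemma 9(iii), there is $\omega\asymp d^{-1/2}$ such that every interval of length $2\omega$ contains $u_t$ with conditional probability at most $1/2$.

Since $k\omega=o(1)$, the definition of $\varphi$ gives
$$|\varphi(u')-\varphi(u)|\ge\frac{k\omega}{2B}\,\varphi(u)\qquad\text{whenever }u\le B\text{ and }|u'-u|\ge\omega .$$
Apply this to $u_t$ and a conditionally independent copy of it, and then use (11). We obtain
$$\mathrm{Var}_{t-1}\big(\phi_t\langle w_t,v\rangle\big)\gtrsim\frac{k^2}d\,\mathbb E_{t-1}\big[\langle w_t,v\rangle^2\varphi(u_t)^2\mathbf 1[u_t\le B]\big]\gtrsim\frac{k^2\zeta^2}d\big(\mathbb E_{t-1}\varphi(u_t)^2-n^{-3}\big).$$
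Now $\varphi(u_t)^2\ge\phi_t^2/2-\mu^2$. By (10), if $c_0^2$ is a small enough multiple of $h$,
$$\rho^2\nu^2\sum_{t\in\mathcal I}\big(\mathbb E_{t-1}\varphi(u_t)^2-n^{-3}\big)\ge\frac{\Lambda_s-\Lambda_{t_j}}2-c_0^2d^2-o(1)\gtrsim hd^2 .$$
The left-hand side of (12) is thus $\gtrsim k^2\zeta^2hd/\nu_0^2$. This is a contradiction for all large enough $k$.

*Case 2: $\nu>\nu_0$ and $\tau=1+\zeta$.* Define
$$\mathcal I_+=\{t\in\mathcal I:T_{t-1}\ge\tau_j-h/4\},\qquad \mathcal I_-=\{t\in\mathcal I:T_{t-1}\le\tau_j-3h/4\}.$$
The clock falls by $h/4-o(1)$ or more over each set. The increments of $\Lambda$ are at most $4\rho^2\nu^2$, so (10) gives $\rho^2|\mathcal I_\pm|\gtrsim hd^2/\nu^2$.

By (4) and the choice of $\nu_0$, we have $u_t\ge\tau_j-3h/8$ for $t\in\mathcal I_+$ and $u_t\le\tau_j-5h/8$ for $t\in\mathcal I_-$, each with conditional probability at least $1-n^{-3}$. Let $\varphi_+$ and $\varphi_-$ be the values of $\varphi$ at these two thresholds. Both thresholds lie in $[1+\zeta,1+2\zeta]$, so
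$$(\zeta/B)^k\le\varphi_-\le\Big(1-\frac1{8N}\Big)^k\varphi_+ .$$
Since $\kappa\ge C$, we may assume $\mu\le\varphi_-$. For all large enough $k$, (11) then gives
$$\phi_t\langle w_t,v\rangle\ge\zeta\varphi_+/2\ \ \text{for }t\in\mathcal I_+,\qquad \phi_t\langle w_t,v\rangle\le\zeta\varphi_+/4\ \ \text{for }t\in\mathcal I_-,$$
each with conditional probability at least $1/2$.

Every $a$ is at distance at least $\zeta\varphi_+/8$ from one of these two ranges. The left-hand side of (12) is therefore $\gtrsim\zeta^2(\zeta/B)^{2k}hd^2/\nu^2$. This is a contradiction, because $\nu^2=o(d)$. ∎

### D.3 Extending to all later rounds

Fix $t$ with $T_t\le1+\zeta$. We first find $s\le t$ with
$$T_s-T_t\le3\zeta\qquad\text{and}\qquad\|\hat w_s-w_\star\|\le\zeta .$$
If $\nu\le\nu_0$, apply Claim 11 with $\tau=T_t$.

If $\nu>\nu_0$, apply it with $\tau=1+\zeta$; it then suffices to show that $T_n\ge1-\zeta$. Once the clock is below $1-\zeta/2$, (4) and the choice of $\nu_0$ give $u_r<1$ and $\phi_r=\mu$ in every later round $r$. By (7) and (9), the clock can then fall by only $O(c_0^2)+o(1)$. This is less than $\zeta/4$ when $c_0^2$ is a small enough multiple of $h$.

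Now (5) with $a=d/\zeta$ gives
$$Q_s\le\zeta d+2\zeta\operatorname{tr}U_s/d+O(\log n)\lesssim\zeta d .$$
By Lemma 10 and (10), $Q_t\le2Q_s+4E_{s,t}\lesssim\zeta d$. Since $\lambda_{\min}(W_t)\gtrsim d$ and $\|w_\star\|\le\zeta/4$, we conclude that $\|\hat w_t\|\lesssim\sqrt\zeta$. ∎

## Appendix E. The complementary bounds (Proposition 2)

### E.1 Upper bound

Assume $J_\star:=J(\theta_\star)>0$, as otherwise the regret is zero. Let $\chi_{t-1}$ be the indicator that $\mathbb P_{t-1}\{J(\theta_t)\ge J_\star\}\le1/48$, and let $N_t=\sum_{s\le t}\chi_{s-1}$.

We use the claim in Section 5.4 of Abeille et al. (2025). For standard Gaussian perturbations and subgaussian noise, it states that with probability $1-O(1/n)$, for all $t\le n$ with $N_t\ge1$,
$$\frac1{J_\star}\sup_{\|v\|\le1}\|V_t^{-1/2}v\|_*^2\lesssim\frac{MJ_\star\,d\log(dn)}{m^2N_t}+\frac1{m\sqrt{N_t}} .\tag{13}$$
Dividing the rewards by $\nu$ turns $\mathrm{TS}(\nu)$ into $\mathrm{TS}(1)$ with parameter $\theta_\star/\nu$. So (13) holds for $\mathrm{TS}(\nu)$ with its right-hand side divided by $\nu$.

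By Lemma 8, with probability $1-1/n$ we have $Q_t\le\beta^2$ for all $t\le n$, where $\beta\asymp\sqrt{d\log n}$. Fix a round with $Q_{t-1}\le\beta^2$, and put
$$\Delta=\theta_\star-\hat\theta_{t-1},\qquad h_t^2=\mathbb E_{t-1}\|X_t\|^2_{V_{t-1}^{-1}}.$$
Lemma 9(ii) gives $\mathrm{Var}_{t-1}J(\theta_t)\le\nu^2h_t^2$. If $\chi_{t-1}=0$, Chebyshev's inequality therefore gives $J_\star-\mathbb E_{t-1}J(\theta_t)\le7\nu h_t$.

For the other rounds, let $x_\star$ be an optimal action. With conditional probability at least $1/2$, we have $\langle x_\star,\theta_t-\hat\theta_{t-1}\rangle\ge0$. On this event $J_\star\le J(\theta_t+\Delta)$, and smoothness gives
$$J_\star^2\le J^2(\theta_t)+2J(\theta_t)\langle X_t,\Delta\rangle+\tfrac M2\|\Delta\|_*^2 .$$
It follows that
$$J_\star-J(\theta_t)\le\beta\|X_t\|_{V_{t-1}^{-1}}+\frac M{2J_\star}\|\Delta\|_*^2 .$$
Here $M$ multiplies only the estimation error and not the perturbation, which is the source of the improvement.

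With positive probability, this event occurs together with $\|X_t\|_{V_{t-1}^{-1}}\le3h_t$ and $J(\theta_t)\le\mathbb E_{t-1}J(\theta_t)+3\nu h_t$. This bounds $J_\star-\mathbb E_{t-1}J(\theta_t)$. Adding $\mathbb E_{t-1}\langle X_t,\theta_t-\theta_\star\rangle\le(\beta+\nu\sqrt d)h_t$, we find in both cases that
$$\mathbb E_{t-1}r_t\lesssim(\beta+\nu\sqrt d)h_t+\chi_{t-1}\frac{M\beta^2}{J_\star}\sup_{\|v\|\le1}\|V_{t-1}^{-1/2}v\|_*^2 .$$

The elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives $\sum_t\mathbb Eh_t^2\le2d\log(1+n/d)$. Use $r_t\le2$ on the failure events and in the first round with $\chi_{t-1}=1$. Summing with (13) then yields
$$\mathbb ER_n\lesssim(\beta+\nu\sqrt d)\sqrt{nd\log n}+\frac\kappa\nu\beta^2\sqrt n+\kappa^2\beta^2d\log^2n .$$
The last term is dominated when $n\ge(d\kappa)^C$, which proves the upper bound.

If $\nu=\beta$, then $\mathbb P_{t-1}\{\langle x_\star,\theta_t\rangle\ge J_\star\}\ge0.15$ whenever $Q_{t-1}\le\beta^2$, so $\chi_{t-1}=0$. Only the first term remains, and we recover the classical bound $O(d^{3/2}\sqrt n\log n)$.

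### E.2 Lower bound

Take the Euclidean unit ball in $\mathbb R\times\mathbb R^d$, which has condition number one, and $\theta_\star=(1,0)$. In the coordinates of Section 5, $r_t=1-A_t\ge\|Z_t\|^2/2$. Let $H=(\nu d\sqrt n)\wedge(n/8)$. We may assume $\mathbb P\{R_n\le H\}\ge1/2$, since otherwise $\mathbb ER_n\ge H/2$.

Fix $t$ with $n/2\le t-1<n$. With probability at least $1/4$, both $R_{t-1}\le H$ and $|\sum_{s<t}A_s\varepsilon_s|\le2n$. On this event,
$$\operatorname{tr}U_{t-1}\le d+2H,\qquad \sigma^2:=1+\sum_{s<t}A_s^2\ge t-1-2H\ge n/4 .$$
The first coordinate of $V_{t-1}\theta_t$ reads
$$\sigma^2\alpha_t+\sum_{s<t}A_s\langle Z_s,w_t\rangle=\sum_{s<t}A_sY_s+\nu\sigma G,$$
where $G$ is conditionally standard Gaussian. Hence $|\alpha_t|\lesssim1+\|w_t\|+\nu/\sqrt n$ with conditional probability at least $3/4$. By Lemma 9(iii), with conditional probability at least $1/2$,
$$\|w_t\|^2\gtrsim\nu^2\operatorname{tr}U_{t-1}^{-1}\ge\frac{\nu^2d^2}{d+2H}\gtrsim\frac{\nu^2}n .$$
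When both hold,
$$r_t\ge\frac{\|w_t\|^2}{2\|\theta_t\|^2}\gtrsim1\wedge\frac{\nu^2d^2}{d+2H}\gtrsim\frac Hn .$$
Summing over $t$ gives $\mathbb ER_n\gtrsim H$. ∎
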